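# Sharp damping thresholds for the distributed Newton method with backward Euler prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DeNSP method of Sun, Zhu and Xu tracks a time-varying minimizer by linear extrapolation followed by a Newton correction with step size $\gamma$. Its guarantee requires a small initial error, a small sampling period $h$, and enough communication rounds. For strongly convex costs with bounded second and third derivatives and a convergent Jacobi splitting, we find the order of these requirements as $\gamma\to0$, when each node has at least two variables. The admissible initial error is $\Theta(\gamma^{1/4})$ and the admissible sampling period is $\Theta(\gamma)$. On a graph with an edge, that initial radius takes $\Theta(\log(1/\gamma))$ rounds. Beyond each threshold we construct a problem with unbounded tracking error. We also show that no fixed $\gamma\in(0,1]$ ensures global convergence once the condition number may exceed 3.

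**Keywords:** time-varying optimization; prediction-correction; damped Newton method; region of attraction
**Mathematics Subject Classification:** 49M15, 90C25

## 1. Introduction

In time-varying optimization, a cost is sampled with period $h$ and only a little computation is possible per sample. Prediction-correction methods forecast the next minimizer and then refine the forecast. A Newton correction gives asymptotic error $O(h^4)$ [1], and it can be decentralized by truncating a series for the inverse Hessian after $K$ communication rounds [2].

The predictor in [1, 2] needs an inverse Hessian. Lin et al. [3] replaced it by the extrapolation $2x_k-x_{k-1}$. Sun, Zhu and Xu [4] call this backward Euler prediction and combine it with the correction of [2], damped by $\gamma\in(0,1]$. Their Theorem 1 asserts that the resulting method, DeNSP, has error between $O(h^4)$ and $O(h^2)$ when $K\ge\bar K$, $h\le\bar h$, and the initial error is at most $\bar R$.

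We ask how far these conditions can be relaxed. Without prediction, sufficiently strong damping makes Newton's method globally convergent on a fixed smooth strongly convex cost [5]. One might therefore expect a small $\gamma$ to enlarge $\bar R$. We show that the opposite is true.

The closest analysis is that of Kamijima, Marumo and Takeda [6]. For this predictor, their $O(h^2)$ bounds require the correction to contract by a factor below $1/3$, which for damped Newton means $\gamma>2/3$. Related failures of momentum methods include divergence on alternating quadratics [7] and planar cycles of the heavy-ball method [8]. Both concern gradient steps. Quadratics cannot destabilize an exact Newton correction, because there the Newton direction equals the error. To our knowledge, the dependence of the thresholds on $\gamma$ has not been determined before.

Under the assumptions of Section 4, and with at least two variables per node in the counterexamples, our contributions are the following.

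1) We prove tracking for every $\gamma\in(0,1]$, with $\bar R$ of order $\gamma^{1/4}$, $\bar h$ of order $\gamma$, and $\bar K=O(1+\log(1/\gamma))$.

2) We show that none of these orders can be improved as $\gamma\to0$. When $h$ exceeds a constant multiple of $\gamma$, DeNSP can diverge even if it starts exactly at the optimum.

3) For fixed uncoupled costs, we show that the largest condition number ensuring global convergence is $1+2\sqrt\gamma+O(\gamma)$, and that it never exceeds 3.

Our examples use a classical fact of mechanics: a weak circulatory, or curl, force destabilizes an oscillator with equal frequencies [9, 10]. The proofs use standard averaging and Chetaev-function arguments, and the rotating orbit in Theorem 3 follows the idea of [8]. The new point is to determine how much curl the Newton direction of a convex function can have.

Section 2 states the problem and Section 3 rewrites DeNSP as an oscillator. Section 4 gives the theorems, Section 5 presents the main example, and Section 6 concludes. The longer proofs are in the Supplementary.

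## 2. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes. Node $i$ controls $x^i\in\mathbb R^p$, and $x\in\mathbb R^{np}$ stacks these variables. The goal is to track
$$x^*(t)=\arg\min_x F(x;t),\qquad F(x;t)=\sum_{i\in V}f^i(x^i;t)+g(x;t),$$
where $g=\sum_{i}g^{i,i}(x^i;t)+\sum_{(i,j)\in E}g^{i,j}(x^i,x^j;t)$. We write $t_k=kh$ and $x_k^*=x^*(t_k)$.

**Notation:** Norms are Euclidean or induced, and $\nabla$ without a subscript acts on the space variable. In the plane, $(r,\theta)$ are the polar coordinates of $y$, and
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S(t)=\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.$$
Thus $S^2=I$, $SJ=-JS$, and $JS$ is symmetric. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$.

## 3. Algorithm

Split $\nabla^2F=D-B$, where $D$ consists of the diagonal $p\times p$ blocks. DeNSP sets $x_{-1}=x_0$ and iterates
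$$x_{k+1|k}=2x_k-x_{k-1},\qquad x_{k+1}=x_{k+1|k}-\gamma q_{k+1},\tag{3.1}$$
$$q_{k+1}=\sum_{j=0}^K(D^{-1}B)^jD^{-1}\nabla F=\big(I-(D^{-1}B)^{K+1}\big)(\nabla^2F)^{-1}\nabla F.\tag{3.2}$$
All derivatives are evaluated at $(x_{k+1|k};t_{k+1})$. These are equations (3.12), (3.15) and (3.16) of [4], with the initialization used there.

### 3.1. The dynamical system

For a fixed cost and small $\gamma$, the error behaves like a solution of $\ddot e+\sqrt\gamma\,\dot e+e+u(e)=0$, where $u$ is the Newton direction minus the error. This picture is only motivation, but it shows that reducing $\gamma$ removes friction. Since $u=O(\|e\|^2)$, it suggests stability up to radius $\sqrt\gamma$. The true radius is larger because the leading part of $u$ has a potential.

**Lemma 1.** *Let $\psi_t(y)=2[F(x^*(t)+y;t)-F(x^*(t);t)]-y^T\nabla F(x^*(t)+y;t)$. At $x=x^*(t)+y$,*
$$(\nabla^2F)^{-1}\nabla F-y=(\nabla^2F)^{-1}\nabla\psi_t(y).$$

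*Proof.* Differentiation gives $\nabla\psi_t=\nabla F-(\nabla^2F)y$. □

### 3.2. Discrete error recursion

Put $x^*_{-1}=2x_0^*-x_1^*$ and define
$$e_k=x_k-x_k^*,\quad y_k=x_{k|k-1}-x_k^*,\quad u_k=q_k-y_k,\quad d_k=x^*_{k+1}-2x_k^*+x^*_{k-1}.$$
Then (3.1) reads
$$y_{k+1}=2e_k-e_{k-1}-d_k,\qquad e_{k+1}=(1-\gamma)y_{k+1}-\gamma u_{k+1}.\tag{3.3}$$
For $\gamma<1$, write $s=\sqrt\gamma=\sin\omega$ and $c=\cos\omega$ with $0<\omega<\pi/2$. Define
$$v_k=\frac cs(e_k-e_{k-1}),\qquad z_k=e_k+\mathrm iv_k.$$
Substitution in (3.3) gives the exact identities
$$y_{k+1}=e_k+\frac scv_k-d_k,\qquad z_{k+1}=\mathrm e^{-\mathrm i\omega}\Big(cz_k-\mathrm isu_{k+1}-\mathrm i\frac{c^2}{s}d_k\Big),\tag{3.4}$$
$$e_{k+1}-e_k=csv_k-s^2(e_k+u_{k+1})-c^2d_k.\tag{3.5}$$
If $z_k$ is unbounded, so is $e_k$.

## 4. Convergence analysis

Fix positive constants $m_1<M_1$, $L_1$, $D_0,\dots,D_3$ and $\rho<1$. We call these the class constants. A problem is *admissible* if the following hold for all $x$ and $t\ge0$.

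**Assumption 1.** *$m_1I\preceq\nabla^2f^i\preceq M_1I$ for every $i$.*

**Assumption 2.** *$0\preceq\nabla^2g\preceq L_1I$ and $\|D^{-1/2}BD^{-1/2}\|\le\rho$.*

**Assumption 3.** *$\nabla_xF$ is twice continuously differentiable in $(x,t)$, and*
$$\|\nabla_{tx}F\|\le D_0,\quad\|\nabla_{xxx}F\|\le D_1,\quad\|\nabla_{xtx}F\|\le D_2,\quad\|\nabla_{ttx}F\|\le D_3.$$

These follow [4], with two changes. We state the splitting bound, used there in (4.5), as a hypothesis. We also omit the bound on $\|\nabla_xF\|$, which no strongly convex function satisfies globally. On any tube of fixed radius around $x^*(t)$, such a bound is automatic.

We do not use Proposition 1 of [4], whose bound on $\|y_{k+1}\|$ omits $e_{k-1}$. For example, $F=x^2/2$, $\gamma=1/2$ and $x_0=1$ give $e_2=0$ but $y_3=-1/2$ for every $h$.

**Theorem 1.** *There are $\alpha,C>0$, depending only on the class constants, with the following property. If the problem is admissible, $\gamma\in(0,1]$, and*
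$$\|x_0-x_0^*\|\le\alpha\gamma^{1/4},\qquad h\le\alpha\gamma,\qquad\rho^{K+1}\le\alpha\sqrt\gamma,$$
*then*
$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le C\big[(1-\gamma+\rho^{K+1})\gamma^{-3/2}h^2+h^4\big].\tag{4.1}$$

*Proof.* See Supplementary A. □

**Theorem 2.** *Let $p\ge2$ and fix any graph. There are $C>0$ and $\gamma_0,\rho_0\in(0,1)$, depending only on the class constants, such that the following hold.*

*(a) If $\gamma\le\gamma_0$, there are a time-invariant admissible problem and a start with $\|x_0-x_0^*\|\le C\gamma^{1/4}$ whose error is unbounded for every $h$ and $K$.*

*(b) If $\gamma\le\gamma_0$ and $h\ge C\gamma$, there is an admissible problem whose error is unbounded for every $K$, although $x_0=x_0^*$.*

*(c) If the graph has an edge and $\sqrt\gamma\,\rho_0^{-K-1}\le1/C$, there are a time-invariant admissible problem and a start with $\|x_0-x_0^*\|\le C\sqrt\gamma\,\rho_0^{-K-1}$ whose error is unbounded.*

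*(d) If $h\le\gamma<1$, there is an admissible quadratic problem whose asymptotic error is at least $(1-\gamma)\gamma^{-3/2}h^2/C$ for every $K$ and $x_0$.*

*Proof.* See Supplementary C. □

Parts (a) and (b) show that $\bar R=\Theta(\gamma^{1/4})$ and $\bar h=\Theta(\gamma)$ are the best thresholds as $\gamma\to0$, however much communication is allowed. By (c), a radius of order $\gamma^{1/4}$ forces $\rho_0^{K+1}=O(\gamma^{1/4})$. Hence $\Theta(\log(1/\gamma))$ rounds are necessary and sufficient for that radius. Part (d) shows that the factor $\gamma^{-3/2}$ in (4.1) is also sharp.

The transition in $h$ is abrupt. From an exact start and with $K$ large, the worst asymptotic error is $O(\sqrt\gamma)$ at $h=\alpha\gamma$ and infinite at $h=C\gamma$.

The last theorem concerns removing the restriction on $x_0$ altogether.

**Theorem 3.** *Let $p\ge2$ and $\gamma\in(0,1]$. Consider time-invariant admissible problems with $g=0$.*

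*(a) If $M_1/m_1>\kappa_\gamma:=1+\gamma+\sqrt{\gamma(4-3\gamma)}$, some such problem and some start give unbounded iterates. Moreover, $\kappa_\gamma\le3$.*

*(b) There is an absolute constant $C_0$ such that, if $M_1/m_1\le1+2\sqrt\gamma-C_0\gamma$, the iterates converge to $x^*$ for every such problem and every start.*

*Proof.* See Supplementary D. □

## 5. Example

The main example is a quadratic perturbed by a faint three-armed logarithmic spiral:
$$\Phi_\varepsilon(y)=\tfrac12r^2+\varepsilon\phi(y),\qquad \phi(y)=\chi(r/\varepsilon)\,r^2\cos(3\theta-a\ln r).\tag{5.1}$$

**Proposition 1.** *Let $a>0$ be a sufficiently small absolute constant and let $0<\varepsilon\le a$. Then $\Phi_\varepsilon$ is smooth and strongly convex, with minimizer $0$, $\|\nabla^2\Phi_\varepsilon-I\|=O(\varepsilon)$ and $\|\nabla^3\Phi_\varepsilon\|=O(1)$. For every $\gamma\le(a\varepsilon)^4$ and every start with $\|x_0\|\ge\varepsilon/a^2$, iteration (3.1) with the exact Newton direction is unbounded.*

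*Proof.* See Supplementary B. □

Thus a single function, with condition number arbitrarily close to 1, defeats all sufficiently small step sizes from all starts outside a small disc. Its torque of order $\varepsilon$ cancels over a revolution. Its torque of order $\varepsilon^2$ has a fixed sign and overcomes the friction $\sqrt\gamma$. This balance gives the exponent $1/4$.

## 6. Conclusions

We determined, up to constants as $\gamma\to0$, how large an initial error and sampling period DeNSP tolerates, and how many rounds this takes. Damping shrinks the guaranteed region of attraction, so it cannot serve to globalize the method. The negative results concern the unsafeguarded iteration (3.1) with $p\ge2$. We do not address $p=1$ or predictors with an acceptance test, such as that of [6].

## Supplementary

### A. Proof of Theorem 1

Implied constants depend only on the class constants, and not on $\alpha\le1$.

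Differentiating $\nabla F(x^*(t);t)=0$ twice shows that $\dot x^*$ and $\ddot x^*$ are $O(1)$. Hence $d_k=O(h^2)$ and $e_0-e_{-1}=O(h)$.

Put $H_k=\nabla^2F(x_k^*;t_k)$ and $\psi_k=\psi_{t_k}$. Both $\psi_k$ and its gradient vanish at 0, and $\nabla^2\psi_k(y)=-\nabla^3F[y]$. Therefore
$$\|\nabla^j\psi_k(y)\|=O(\|y\|^{3-j}),\qquad j=0,1,2.\tag{A.1}$$
Taylor's formula gives $\psi_t(y)=\int_0^1(1-2\tau)\,y^T\nabla^2F(x^*(t)+\tau y;t)\,y\,d\tau$. The Hessian in this integral is $O(1)$-Lipschitz in $t$, so
$$H_{k+1}-H_k=O(h),\qquad\psi_{k+1}(y)-\psi_k(y)=O(h\|y\|^2).\tag{A.2}$$
Since $m_1I\preceq D\preceq(M_1+L_1)I$, we have $\|(D^{-1}B)^{K+1}\|=O(\rho^{K+1})$. With $y=y_{k+1}$, Lemma 1 now gives
$$u_{k+1}=O(\|y\|^2+\rho^{K+1}\|y\|),\qquad H_{k+1}u_{k+1}=\nabla\psi_{k+1}(y)+O(\|y\|^3+\rho^{K+1}\|y\|).\tag{A.3}$$

**Case $\gamma>3/4$.** Let $E_k=\max(\|e_k\|,\|e_{k-1}\|)$, so $E_0=O(\alpha)$. If $\alpha$ is small and $E_k\le\sqrt\alpha$, then (3.3) and (A.3) give
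$$\|e_{k+1}\|\le0.3\|y_{k+1}\|\le0.9E_k+O(h^2)\le\sqrt\alpha.$$
By induction this holds for all $k$, and so $\limsup\|y_k\|=O(h^2)$. One more application of (3.3) and (A.3) yields (4.1).

**Case $\gamma\le3/4$.** Here $c\ge1/2$. Define
$$V_k=\tfrac12\bar z_k^TH_kz_k+\psi_k(e_k),\qquad\Delta=h^2/s^3\le\alpha^2s,\qquad X=\|z_k\|+\Delta.$$
Whenever $\|z_k\|$ is below a fixed small constant, (A.1) gives
$$\tfrac14m_1\|z_k\|^2\le V_k\le(M_1+L_1)\|z_k\|^2.\tag{A.4}$$

Suppose that $X\le\sqrt{\alpha s}$. Then $d_k=O(s^3\Delta)$, and (3.4), (3.5) and (A.3) give
$$y-e_k=O(sX),\quad u_{k+1}=O(X^2+\alpha sX),\quad e_{k+1}-e_k=csv_k+O(s^2X),\quad z_{k+1}=O(X).$$
Write $H=H_{k+1}$ and $\psi=\psi_{k+1}$. By (3.4) and (A.3),
$$\tfrac12\bar z_{k+1}^THz_{k+1}=\tfrac{c^2}2\bar z_k^THz_k-cs\,v_k^T\nabla\psi(y)+O(sX^4+\alpha s^2X^2+s^2X\Delta).$$
By (A.1),
$$\psi(e_{k+1})-\psi(e_k)=cs\,v_k^T\nabla\psi(y)+O(s^2X^3).$$
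The terms $cs\,v_k^T\nabla\psi(y)$ cancel when we add. Using (A.2) and $h\le\alpha s^2$, we obtain
$$V_{k+1}-V_k\le s^2\Big[-\tfrac12m_1\|z_k\|^2+O\big((\alpha+X+X^2/s)X^2+X\Delta\big)\Big].$$
Now $\alpha+X+X^2/s\le3\sqrt\alpha$. For small $\alpha$, the bracket is therefore at most $-\frac14m_1\|z_k\|^2+O(\Delta^2)$. With $c_1=m_1/(4(M_1+L_1))$, this gives
$$V_{k+1}\le(1-c_1s^2)V_k+O(s^2\Delta^2).\tag{A.5}$$

Initially $\|z_0\|\le\alpha\sqrt s+O(h/s)=O(\alpha\sqrt s)$. If (A.5) holds through step $k$, then $V_{k+1}\le\max(V_0,O(\Delta^2))=O(\alpha^2s)$, with a constant independent of $k$. Since $z_{k+1}=O(\sqrt\alpha)$, (A.4) applies at $k+1$ and gives
$$\|z_{k+1}\|+\Delta=O(\alpha\sqrt s)\le\sqrt{\alpha s}.$$
So (A.5) holds for all $k$. It follows that $\limsup\|z_k\|=O(\Delta)$, which proves (4.1) because $1-\gamma\ge1/4$. □

### B. Proof of Proposition 1

We work in the plane with $d_k=0$. Implied constants are absolute and independent of $a\le1/6$. For $z=e+\mathrm iv$ define
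$$\ell(z)=(Je)^Tv,\qquad W(z)=\ell(z)+a\|z\|^2.$$
Both functions are unchanged when $z$ is multiplied by a complex number of modulus one. Also $|\ell(z)|\le\|z\|^2/2$, so $W(z)\le\|z\|^2$.

Put $\zeta_k=\mathrm e^{\mathrm i\omega k}z_k$ and $N=\lfloor\pi/\omega\rfloor$. A *revolution* starting at $j$ consists of the indices $j\le k<j+2N$, and the sums below run over them.

**Lemma 2.** *Let $A=\|z_j\|$ and $s,\eta\le1/20$. Suppose that during the revolution $\|u_{k+1}\|\le\eta A$ whenever $\|y_{k+1}\|\le3A$. Then $\|z_k\|\le2A$ and $\|y_{k+1}\|\le3A$ throughout, and*
$$(y_{k+N+1},v_{k+N})=-(y_{k+1},v_k)+O((\eta+s)A),\qquad j\le k<j+N,\tag{B.1}$$
$$s\sum\|y_{k+1}\|^2=(\pi+O(\eta+s))A^2,\qquad s\sum\mathrm e^{\mathrm i\omega k}y_{k+1}=\pi\zeta_j+O((\eta+s)A),\tag{B.2}$$
$$W(z_{k+1})-W(z_k)=-s(Jy_{k+1}+2av_k)^Tu_{k+1}+O(s^2A^2).\tag{B.3}$$

*Proof.* By (3.4),
$$\zeta_{k+1}=c\zeta_k-\mathrm is\,\mathrm e^{\mathrm i\omega k}u_{k+1},\qquad\|y_{k+1}\|\le\|z_k\|/c.\tag{B.4}$$
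While $\|z_k\|\le2A$, each step moves $\zeta_k$ by at most $s(2s+\eta)A$. Since $2Ns\le2\pi$, the total movement is at most $2\pi(2s+\eta)A<A$. This proves the norm bounds and
$$y_{k+1}+\mathrm iv_k=\mathrm e^{-\mathrm i\omega k}\zeta_j+O((\eta+s)A).$$
Equations (B.1) and (B.2) follow from $\mathrm e^{\mathrm i\omega N}=-1+O(s)$, $Ns=\pi+O(s)$ and $\sum\mathrm e^{2\mathrm i\omega k}=O(1)$. Equation (B.3) follows from $y_{k+1}=e_k+O(sA)$ and the identity
$$W(z_{k+1})=c^2W(z_k)-cs(Je_k+2av_k)^Tu_{k+1}+as^2\|u_{k+1}\|^2.\qquad\square$$

We turn to (5.1). The function $\phi$ vanishes for $r\le\varepsilon/2$ and satisfies $\|\nabla^j\phi\|=O(r^{2-j})$ for $j\le3$. This gives the stated properties of $\Phi_\varepsilon$.

Let $w=\nabla(2\phi-y^T\nabla\phi)$. Since $\phi$ is odd, $w$ is even. Everywhere, $w=O(r)$ and $\nabla w=O(1)$. By Lemma 1,
$$u=\varepsilon w-\varepsilon^2(\nabla^2\phi)w+O(\varepsilon^3\|w\|).\tag{B.5}$$

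For $r\ge\varepsilon$, put $\vartheta=3\theta-a\ln r$. Then $2\phi-y^T\nabla\phi=-ar^2\sin\vartheta$, so $w=O(ar)$ and $\nabla w=O(a)$ there. In the orthonormal polar frame,
$$w=-ar\,(2\sin\vartheta-a\cos\vartheta,\ 3\cos\vartheta),$$
$$(\nabla^2\phi)Jy=-r\,(3\sin\vartheta-3a\cos\vartheta,\ 7\cos\vartheta-a\sin\vartheta).$$
Taking the inner product gives
$$(Jy)^T(\nabla^2\phi)w=ar^2\big[6\sin^2\vartheta+(21+3a^2)\cos^2\vartheta-12a\sin\vartheta\cos\vartheta\big]\ge5ar^2.$$

Consider a revolution with $A\ge\varepsilon/a$. On the whole disc $\|y\|\le3A$, including the part $r<\varepsilon\le aA$, we have
$$\|w\|+\|y\|\,\|\nabla w\|=O(aA),\qquad (Jy)^T(\nabla^2\phi)w\ge5a\|y\|^2-O(a^2A^2).\tag{B.6}$$
Thus Lemma 2 applies with $\eta=O(\varepsilon a)$.

The function $T(y,v)=-\varepsilon(Jy+2av)^Tw(y)$ is odd in $(y,v)$. By (B.6) and $\nabla w=O(1)$, it is $O(\varepsilon aA)$-Lipschitz on $\|y\|,\|v\|\le3A$. Pairing $k$ with $k+N$ and using (B.1), we get
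$$s\sum T(y_{k+1},v_k)=O\big(\varepsilon a(\varepsilon a+s)A^2\big).$$
Now sum (B.3), using (B.2), (B.5) and (B.6):
$$W(z_{j+2N})-W(z_j)\ge\big[5\pi a\varepsilon^2-O(a^2\varepsilon^2+a\varepsilon^3+s)\big]A^2.$$
Since $\varepsilon\le a$ and $s\le a^2\varepsilon^2$, the bracket is at least $a\varepsilon^2$ when $a$ is small. Using $A^2\ge W(z_j)$, we conclude that
$$W(z_j)\ge(\varepsilon/a)^2\quad\Longrightarrow\quad W(z_{j+2N})\ge(1+a\varepsilon^2)W(z_j).\tag{B.7}$$
Initially $v_0=0$, so $W(z_0)=a\|x_0\|^2\ge(\varepsilon/a)^2$. Iterating (B.7) shows that $z_k$ is unbounded. □

### C. Proof of Theorem 2

We first record two reductions.

*Scaling.* Replace $F$ by $m_0\lambda^2F(x/\lambda;t/\tau)$ and $h$ by $\tau h$. This multiplies the iterates by $\lambda$ and the Hessian by $m_0$. It multiplies the four bounds of Assumption 3 by $m_0\lambda/\tau$, $m_0/\lambda$, $m_0/\tau$ and $m_0\lambda/\tau^2$. So any absolute bounds can be brought below $D_0,\dots,D_3$ by fixing a large $\lambda$ and taking any $\tau\ge\tau_0$, where $\lambda$ and $\tau_0$ depend only on the class constants.

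*Embedding.* In (a), (b) and (d), take $m_0=(m_1+M_1)/2$ and $g=0$. Place the planar example in two coordinates of one node. Give every other coordinate the cost $m_0x^2/2$ and the initial value 0. Then $B=0$, so (3.2) is the exact Newton direction for every $K$.

**Part (a).** Apply Proposition 1 with $\varepsilon=\gamma^{1/4}/a$ and use the reductions.

**Part (b).** We add a slowly rotating two-armed spiral, which amplifies the initial transient until (B.7) takes over.

Here $a$ is fixed, and implied constants may depend on it. We choose, in this order, a small $\delta\in(0,1/2)$, a large $\Gamma$, a large $\Lambda\ge\Gamma^3$, and finally a small $\gamma_0$. Implied constants do not depend on these choices. Set
$$\varepsilon=\sqrt s/a,\qquad b=\Gamma s,\qquad h=\Lambda s^2.$$
It suffices to treat this $h$, since scaling then covers every period at least $\tau_0\Lambda\gamma$.

*Construction.* Define
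$$\Psi(y;t)=\Phi_\varepsilon(y)+\frac{\beta(t)}2\Big(1-\chi\big(\tfrac r{20}\big)\Big)\,y^T\Big[\delta S(t)+\frac b2\ln(r^2+b^2)\,JS(t)\Big]y.$$
Here $\beta(t)=1-\chi(t-t_*)$, and $t_*$ is chosen below. Let $F(x;t)=\Psi(x-(t,0)^T;t)$.

The added term is supported in $r\le20$. For $j\ge1$, the $j$th derivatives of $\ln(r^2+b^2)$ are $O((r^2+b^2)^{-j/2})$. Also $b\ln(1/b)\le\varepsilon$ for small $s$. Hence $\nabla^2\Psi=I+O(\delta+\varepsilon)$, and the four derivatives of $F$ in Assumption 3 are $O(1)$, uniformly in $t_*$. For small $\delta$, the problem is admissible after scaling.

The minimizer is $x^*(t)=(t,0)^T$, so $d_k=0$. Starting at $x_0=0$ gives
$$\ell(z_0)=0,\qquad\|z_0\|=c\Lambda s.$$

*One revolution.* Put $H_0(t)=I+\delta\beta S$. For $r\le10$, we have $\nabla^2\Psi=H_0+O(\varepsilon)$ and
$$\nabla\Psi-(\nabla^2\Psi)y=\varepsilon w-\frac{b\beta}2\nabla\Big[\frac{r^2}{r^2+b^2}\,y^TJSy\Big]=\varepsilon w-b\beta JSy+O(b^2).$$
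Since $\varepsilon^2=O(s)$ and $b\le\varepsilon$, it follows that
$$u=\varepsilon H_0^{-1}w(y)-bP(t)y+O(sr+b^2),\qquad P=\beta H_0^{-1}JS,\quad\|P\|\le2.$$

Consider a revolution with $\Gamma^2s\le A\le3$. Then $b^2\le sA$, and Lemma 2 applies with $\eta=O(\varepsilon)$. The revolution lasts a time $O(\Lambda s)$. Freezing $H_0$ and $P$ at $t_j$ therefore changes $u$ by $O(\varepsilon\Lambda sA)=O(sA)$.

Sum (B.4). Since $w$ is even and $\mathrm e^{\mathrm i\omega N}=-1+O(s)$, pairing by (B.1) bounds the contribution of $w$ by $O(\varepsilon^2A)=O(sA)$. The linear term is evaluated by (B.2), with error $O(b\varepsilon A)=O(sA)$. Thus
$$\zeta_{j+2N}=\zeta_j+s\big[\mathrm i\pi\Gamma P(t_j)\zeta_j+O(A)\big].\tag{C.1}$$

*One block.* A block consists of $Q=\lfloor\pi/(Nh)\rfloor$ revolutions. As $s\to0$, its duration tends to $2\pi$ and $Qs\to1/\Lambda$.

Let $\zeta$ and $\zeta^+$ be the states at its beginning and end, and suppose $2\Gamma^2s\le\|\zeta\|\le2$. By induction with (C.1), the state after each revolution is within $O(\Gamma/\Lambda)\|\zeta\|$ of $\zeta$. In particular, (C.1) applies throughout the block.

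If $\beta=1$ on the block, then $P=(JS+\delta J)/(1-\delta^2)$. The average of $S(t_j)$ over the block tends to 0 as $s\to0$. Summing (C.1) and using $\Gamma^2\le\Lambda$ gives
$$\zeta^+=\zeta+\Lambda^{-1}\big[\mathrm i\Gamma'J\zeta+O(\|\zeta\|)\big],\qquad\Gamma'=\frac{\pi\Gamma\delta}{1-\delta^2}.$$
In the direction $\mathrm iJ\zeta$, the derivative of $\ell$ is $\|\zeta\|^2$. That of $W$ is $\|\zeta\|^2+4a\ell\ge(1-2a)\|\zeta\|^2$. The second-order terms are $O(\Gamma^2/\Lambda^2)\|\zeta\|^2=O(\|\zeta\|^2/\Lambda)$. So, for large $\Gamma$, both $\ell$ and $W$ increase over the block by at least $\|\zeta\|^2/\Lambda$.

*Escape.* First run the method with $\beta\equiv1$. For large $\Lambda$, we have $W(z_0)=a(c\Lambda s)^2\ge(2\Gamma^2s)^2$. Since $\|\zeta\|^2\ge W$, the lower bound on $\|\zeta\|$ persists from block to block. Hence $W$ grows geometrically until the first block end at which $\|\zeta\|\ge1$.

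Let $t_*$ be that time. This choice does not alter the iterates up to $t_*$. At $t_*$ we have $1\le\|\zeta\|\le2$ and $\ell\ge0$, so $W\ge a$. After one more block,
$$W\ge a-O(\Gamma/\Lambda)\ge a/2\ge(\varepsilon/a)^2.$$
From then on $\beta=0$ and $\Psi=\Phi_\varepsilon$, so (B.7) makes the error unbounded.

**Part (c).** Here the truncation in (3.2) creates the curl. Implied constants are again independent of $a$. Let $\rho_0\le a$ be small and put
$$\varrho=\rho_0^{K+1},\qquad\xi=\frac{\sqrt\gamma}{a\varrho}.$$
For large $C$, the hypothesis gives $\xi\le1/2$. Define the symmetric matrices
$$Y(y)=\xi\chi(r/\xi)S(2\theta+\pi/2),\qquad U=\rho_0(I+Y)^{1/(K+1)},\qquad G=U(I-U)^{-1}.$$
Note that $Yy=\xi\chi(r/\xi)Jy$.

The scalar function taking $Y$ to $G$ is analytic and bounded by $4\rho_0$ on the unit disc, for every $K$. By its power series, $\|\nabla^j(G-G(0))\|=O(\rho_0\xi r^{-j})$ for $j\le3$. This difference vanishes for $r\le\xi/2$.

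Use two coordinates at each end of an edge $(1,2)$. With $\bar x=(x^1+x^2)/2$ and $d=x^1-x^2$, let
$$\tilde g=\tfrac12d^T\Big[G(0)+\big(1-\chi(\|d\|/\|\bar x\|)\big)\big(G(\bar x)-G(0)\big)\Big]d.$$
The second term in the bracket is taken to be zero near $\bar x=0$. Then $\tilde g$ is smooth, $\nabla^2\tilde g=O(\rho_0)$ and $\nabla^3\tilde g=O(1)$.

Set $m_0=m_1+L_1/2$ and take
$$f^i=\tfrac{m_1}2\|x^i\|^2,\qquad g^{i,i}=\tfrac{L_1}4\|x^i\|^2,\qquad g^{1,2}=m_0\tilde g,$$
with all other edge costs zero. For small $\rho_0$, Assumption 2 holds, and scaling gives Assumption 3. Unused coordinates start and remain at 0.

At $x^1=x^2=y$, the function $\tilde g$ has zero gradient and Hessian $\begin{pmatrix}G&-G\\-G&G\end{pmatrix}$. The exact Newton direction is $(y,y)$. On vectors with equal components, $D^{-1}B$ acts as $(I+G)^{-1}G=U$. So the diagonal $x^1=x^2$ is invariant, and at both nodes
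$$q=y-\varrho(I+Y)y=(1-\varrho)\big(y-\eta\chi(r/\xi)Jy\big),\qquad\eta=\frac{\varrho\xi}{1-\varrho}.$$
This is (3.3) with step size $(1-\varrho)\gamma$ and $u=-\eta\chi(r/\xi)Jy$. Redefine $s$ for this step size. Then $s\le a\eta$ and $\eta\le a$.

For a revolution with $A\ge\xi/a$, apply Lemma 2 with parameter $3\eta$. It gives
$$W(z_{j+2N})-W(z_j)\ge s\eta\sum\big(\|y_{k+1}\|^2-\xi^2-12aA^2\big)-O(sA^2)\ge\eta(\pi-O(a))A^2.$$
We take the absolute constant $a$ small enough that this is at least $\eta A^2$. Start both nodes at the same point of norm $\xi/a^2$. Then $W(z_0)\ge(\xi/a)^2$, and $W$ grows geometrically as in (B.7).

**Part (d).** Identify the plane with $\mathbb C$ and take
$$F=\frac{m_0}2|x-x^*(t)|^2,\qquad x^*(t)=\sigma(h/\omega)^2\mathrm e^{\mathrm i\omega t/h},\qquad\sigma=\frac{\min(D_0,D_3)}{m_0}.$$
This problem is admissible because $h\le\gamma\le\omega$. We have $u_k=0$. For $k\ge1$, $d_k$ is a constant multiple of $\mathrm e^{\mathrm i\omega k}$, with
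$$|d_k|=4\sigma(h/\omega)^2\sin^2(\omega/2)\ge8\sigma h^2/\pi^2.$$
The characteristic roots of (3.3) are $c\,\mathrm e^{\pm\mathrm i\omega}$. Since $1-c\le s^2$ and $|\mathrm e^{2\mathrm i\omega}-c|\le3s$,
$$\lim_{k\to\infty}|e_k|=\frac{(1-\gamma)|d_1|}{(1-c)\,|\mathrm e^{2\mathrm i\omega}-c|}\ge\frac\sigma4(1-\gamma)\gamma^{-3/2}h^2.\qquad\square$$

### D. Proof of Theorem 3

**Part (a).** The bound $\kappa_\gamma\le3$ is equivalent to $(1-\gamma)^2\ge0$.

Identify the plane with $\mathbb C$. For $\nu\in\mathbb C$ put $\mu=-\gamma(\nu^2+2\nu)=\mu_1+\mathrm i\mu_2$. The line $\operatorname{Re}\nu=-1/2$ maps onto the parabola $\mu_2^2=\gamma(\mu_1-3\gamma/4)$. At a point of this parabola with $\mu_1=1+\sqrt{\gamma(1-3\gamma/4)}$, the number
$$\kappa':=\mu_1+\frac{\mu_2^2}{\mu_1-1}$$
equals $\kappa_\gamma$. Move $\nu$ slightly to the right, keeping $\mu_1>1$ and $\kappa'<M_1/m_1$. Then $\lambda_1=1+1/\nu$ has modulus greater than 1.

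Consider the recursion
$$y_{k+1}=2x_k-x_{k-1},\qquad x_{k+1}=(1-\gamma/\mu)y_{k+1},\qquad x_{-1}=x_0=1.\tag{D.1}$$
Since $1-\gamma/\mu=\lambda_1^2/(2\lambda_1-1)$, its characteristic roots are $\lambda_1$ and $\lambda_2=\lambda_1/(2\lambda_1-1)$, with $|\lambda_2|<1$. The coefficient of $\lambda_1^k$ is nonzero, because otherwise $x_{-1}=x_0$ would force $\lambda_2=1$. Thus $|y_{k+1}|-|y_k|\to\infty$. Distinct points of $\mathcal Y=\{0,y_1,y_2,\dots\}$ are therefore at least $2r_0$ apart, for some $r_0>0$.

For $y\in\mathcal Y\setminus\{0\}$, use the orthonormal basis directed along $y/\mu$ and $\mathrm iy/\mu$, and set
$$H_y=\begin{pmatrix}\mu_1&\mu_2\\ \mu_2&1+\mu_2^2/(\mu_1-1)\end{pmatrix}.$$
This matrix has eigenvalues $1$ and $\kappa'$, and it maps $y/\mu$ to $y$. For small $\iota>0$, put $\chi_\iota(r)=\chi(\iota\ln(r_0/r))$ with $\chi_\iota(0)=1$, and define
$$F(x)=\tfrac12|x|^2+\tfrac12\sum_{y\in\mathcal Y\setminus\{0\}}\chi_\iota(|x-y|)\,(x-y)^T(H_y-I)(x-y).$$
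The summands are smooth rotated translates of one function, with disjoint supports. Hence $\nabla^3F$ is bounded. On each support, $\nabla^2F=I+\chi_\iota(H_y-I)+O(\iota)$. For small $\iota$, a suitable multiple of $F$ therefore satisfies Assumption 1.

At each $y\in\mathcal Y$ the Newton direction is $y/\mu$, so DeNSP follows (D.1). Scaling and embedding as in Supplementary C complete the proof.

**Part (b).** Take $C_0\ge4$, so that the hypothesis forces $s\le1/2$. After a translation and a multiplication by a constant, we may write $F=\frac12\|y\|^2+\varphi(y)$, where $\varphi(0)=0$, $\nabla\varphi(0)=0$ and
$$\|\nabla^2\varphi\|\le\varepsilon:=\frac{M_1-m_1}{M_1+m_1}\le s-\tfrac12C_0s^2.$$
Put $A=\|z_k\|$ and $y=y_{k+1}=e_k+O(sA)$. Then
$$u_{k+1}=\nabla\varphi(y)-\nabla^2\varphi(y)y+O(s^2A)=O(sA).$$
By (3.5),
$$\varphi(e_{k+1})-\varphi(e_k)=cs\,v_k^T\nabla\varphi(y)+O(s^3A^2).$$
The quantity $V_k=\frac12\|z_k\|^2+\varphi(e_k)$ lies between $A^2/4$ and $3A^2/4$. Using (3.4) and $\|v_k\|\|e_k\|\le A^2/2$, we obtain
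$$V_{k+1}-V_k=-\tfrac12s^2A^2+cs\,v_k^T\nabla^2\varphi(y)y+O(s^3A^2)\le-\tfrac12s(s-\varepsilon)A^2+O(s^3A^2).$$
For a large absolute $C_0$, the right side is at most $-s^3A^2$. Hence $V_k\to0$ geometrically, and $x_k\to x^*$. □
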